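# The Exact Minimax Exponent for Degree Corrected Mixed Membership Models with Separated Low-Degree Pure Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The communities of a mixed membership network are defined by its pure nodes, and these need not be well connected. We study the Degree-Corrected Mixed Membership (DCMM) model with a fixed number $K$ of balanced communities. Suppose that a constant fraction of all nodes are pure in each community, with expected degree of order $\mu=o(\log n)$. Suppose also that the average degree is much larger than $\log n$, that the connectivity matrix $P$ is well conditioned, and that no mixed node owes more than a share $1-\Delta$ of its expected degree to one community, for a fixed $\Delta\in(0,1/2)$. We show that $P$ can be estimated consistently if and only if $\mu\log n\to\infty$, and that the minimax risk is then
$$\exp\{-(2+o(1))\sqrt{\kappa\mu\log n}\},$$
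where $\kappa=\Delta/(1-2\Delta)$ for $K=2$ and $\kappa=\Delta/(1-\Delta)$ for $K\ge3$. The same formula gives the minimax relative error for the degree parameter of a node of polynomially large degree. It remains valid when the least singular value $\sigma$ of $P$ is as small as $\exp\{-o(\sqrt{\log n/\mu})\}$, provided the average degree is much larger than $\sigma^{-2}\log n$.

## 1 Introduction

The best connected members of a network often take part in several communities at once. A prolific scientist publishes in several fields, while the authors confined to one field may have only a few coauthors each. The nodes that define the communities can thus be the ones about which we know least.

The stochastic block model (Holland et al., 1983) has been extended to allow mixed memberships (Airoldi et al., 2008) and unequal degrees (Karrer and Newman, 2011). The DCMM (Jin et al., 2024) allows both. Node $i\in[n]$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$. It is *pure* if $\pi_i$ is a basis vector $e_k$, and *mixed* otherwise. Writing $\Theta=\operatorname{diag}(\theta_i)$ and $\Pi=[\pi_1,\dots,\pi_n]^T$, we observe a symmetric matrix $X$ with
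$$H=\Theta\Pi P\Pi^T\Theta,\qquad X_{ij}\sim\text{Bernoulli}(H_{ij})\ \text{ independently for } i\le j .$$
The matrix $P$ is symmetric and nonnegative, with unit diagonal.

We ask how well $P$ and $\Theta$ can be estimated when the pure nodes are numerous but have low degree. Section 2 gives the assumptions, Section 3 the estimators and lower bounds, and Section 4 some remaining questions. All proofs are in the appendices.

Our starting point is Jiang and Fan (2024), who build on the spectral methods of Jin et al. (2024) and Ke and Wang (2022). For $P$ they give a lower bound of order $\mu^{-1/2}$, using a community with a single pure node of expected degree $\mu$. Their upper bounds use a gap between pure and mixed nodes, and require every expected degree to be much larger than $\log n$. They ask what happens when pure nodes have low degree (their Remark 1 and the comments on their Theorem 3.5), and when the signal is weak. Noskov and Panov (2023) show that averaging over many pure nodes gives parametric rates in sufficiently dense models without degree correction. Both methods first locate individual pure nodes, which is not possible for a node with a handful of edges.

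We treat pure degrees $\mu=o(\log n)$, with balanced communities and a fixed gap. We i) prove lower bounds showing that no polynomial rate is possible for $P$ or $\theta_i$, even in a dense graph with linearly many pure nodes, and ii) construct estimators that attain the same exponent, including its constant, when the pure nodes are sufficiently numerous and the signal is not too weak (Assumption 3). In particular, consistency is possible even when almost all pure nodes are isolated.

The tools have precedents outside network analysis. Wu and Yang (2019) obtain a rate of the same stretched exponential form for support size estimation, with different constants in their upper and lower bounds. We borrow their use of Chebyshev polynomials and of indistinguishable Poisson mixtures. Our preliminary vertex estimate inverts Chebyshev tests, as Carpentier et al. (2021) do for the least of many Gaussian means. Bessel functions, Laguerre polynomials and complex analysis appear in related species problems (Orlitsky et al., 2016; Polyanskiy and Wu, 2019; Jana et al., 2020). Ali (2026) finds an exact exponent, on the scale $\log n/\log\log n$, for a mean proportion in a bivariate Poisson mixture. Our main new device is to use Neumann's addition theorem to separate the unknown degree of a node from its membership. This explains why $P$ does not enter the exponent.

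## 2 Notation and Assumptions

Let $\bar\theta=n^{-1}\sum_i\theta_i$ and $\gamma=P\Pi^T\Theta\mathbf 1_n$. The expected degree of node $i$, and the share of it that is due to community $k$, are
$$d_i=\sum_jH_{ij}=\theta_i\pi_i^T\gamma,\qquad w_i(k)=\frac{\pi_i(k)\gamma_k}{\pi_i^T\gamma}.$$
Fix $K\ge2$, $M\ge2$ and $\Delta\in(0,1/2)$. The parameters $d$, $m$, $\mu$ and $\sigma\le1$ may depend on $n$.

**Assumption 1.**

- (a) The singular values of $P$ lie in $[\sigma,M]$.
- (b) $\theta_i\le M$ for all $i$, and $d/M\le n\bar\theta^2\le Md$.
- (c) $\sum_i\theta_i\pi_i\pi_i^T\succeq M^{-1}n\bar\theta\, I$.

Part (c) says that the communities are balanced. It gives $\gamma_k\asymp n\bar\theta$, so the average degree has order $d$. No lower bound is placed on individual $\theta_i$, and no separation between eigenvalues is needed.

**Assumption 2.**

- (a) Each community has at least $m$ pure nodes with $\mu\le d_i\le M\mu$.
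- (b) Every mixed node satisfies $\max_kw_i(k)\le1-\Delta$.

Further pure nodes of any degree are allowed. Part (b) is the gap. Stating it for $\pi_i$ would change $\Delta$ only by a constant factor, and the two versions coincide when the $\gamma_k$ are equal. A mixed node has all its shares in $[\Delta_0,1-\Delta]$, where $\Delta_0=\Delta$ if $K=2$ and $\Delta_0=0$ otherwise. Define
$$\kappa=\frac{\Delta}{1-\Delta-\Delta_0}.$$

**Assumption 3.** As $n\to\infty$,

- (a) $\sigma^2d\gg\log n$ and $\mu\ll\log n$;
- (b) $\log(en/m)\ll\sqrt{\mu\log n}$;
- (c) $\log(1/\sigma)\ll\sqrt{\log n/\mu}$.

The first condition in (a) is the usual spectral condition, corresponding to Assumption 2(b) of Jiang and Fan. For $m\asymp n$, part (b) reads $\mu\log n\to\infty$. Part (c) follows from (a) when $\sigma$ is constant. For bounded $\mu$, it allows $\sigma$ to be any negative power of $\log n$.

Let $\mathcal Q$ be the set of models satisfying Assumptions 1 and 2, and let $\mathcal Q(d_*)$ be its subset with $d_1\ge d_*$. With $t$ ranging over permutations of $[K]$, put $\operatorname{dist}(\hat P,P)=\min_t\max_{a,b}|\hat P_{t(a)t(b)}-P_{ab}|$ and
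$$\mathcal R_P=\inf_{\hat P}\sup_{\mathcal Q}\mathbb E\operatorname{dist}(\hat P,P),\qquad \mathcal R_\theta=\inf_{\hat\theta_1}\sup_{\mathcal Q(d_*)}\mathbb E\big[1\wedge|\hat\theta_1/\theta_1-1|\big].$$

We write $L=\log n$ and $q=\sqrt{nd}$, so that $n\bar\theta\asymp q$. The symbols $T_k$, $\mathcal L_N$, $J_k$ and $I_0$ denote the Chebyshev polynomials, Laguerre polynomials, Bessel functions and modified Bessel function. Constants $c,C>0$ may depend on all fixed quantities, and asymptotic statements are uniform over the model class.

## 3 Main Results

### 3.1 Estimators for $P$ and $\Theta$

We attach a vector, called a mark, to most nodes. The expected mark of a neighbor of node $i$ lies in a simplex whose vertices correspond to the pure nodes. As in Jin et al. (2024) and Jiang and Fan (2024), the parameters are read off from these vertices. The normalization follows Ke and Wang (2022), and the splitting of nodes follows Anandkumar et al. (2014).

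**Algorithm 1 (Estimation of $P$ and $\theta_1$).** The inputs are $X,K,d,\mu,\Delta,M$, a small constant $\eta>0$, and large constants $C_1,C_2$ depending on $K,M,\eta$.

1. Put node 1 in $\mathcal V_1$. Assign each other node independently to $\mathcal V_1,\mathcal V_2,\mathcal V_3$ with probabilities $\eta,1-2\eta,\eta$. Let $X^{ab}$ be the block of $X$ indexed by $\mathcal V_a\times\mathcal V_b$.
2. Let $\hat D_2,\hat D_3$ be the diagonal matrices of row and column sums of $X^{23}$, with $d$ added to each sum. Let $\hat\Xi$ hold the top $K$ left singular vectors of $\hat D_2^{-1/2}X^{23}\hat D_3^{-1/2}$.
3. Project each row of $q\hat D_2^{-1/2}\hat\Xi$ onto the ball of radius $C_1$, obtaining a matrix $U$ with rows $u_j$. Set $\hat S=q^{-2}U^TX^{22}U$. The mark of $j\in\mathcal V_2$ is $z_j=\hat S^{-1}u_j$.
4. Let $\mathcal V_0$ consist of the nodes of $\mathcal V_1$ with at most $L$ neighbors in $\mathcal V_3$. Obtain $\hat v_1,\dots,\hat v_K$ from Algorithm 2.
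5. Let $\hat B$ have columns $\hat v_k/(\hat v_k^T\hat S\hat v_k)^{1/2}$. Return
$$\hat P=\hat B^T\hat S\hat B,\qquad \hat\theta_1=q^{-1}\mathbf 1^T\hat B^{-1}\sum_{j\in\mathcal V_2}X_{1j}z_j .$$

We clip the entries of $\hat P$ to $[0,M]$, and return zeros if a step is undefined. Define
$$D_i=\sum_{j\in\mathcal V_2}H_{ij},\qquad r_i=D_i^{-1}\sum_{j\in\mathcal V_2}H_{ij}z_j .$$

**Proposition 3.1.** Under Assumptions 1–3, the following hold on an event of probability $1-O(n^{-2})$ determined by the split and by $X^{13},X^{22},X^{23}$.

- (i) $\|z_j\|\le C/\sigma$ for all $j\in\mathcal V_2$.
- (ii) There is a matrix $B$ with singular values of order one such that $B^T\hat SB=P+O(n^{-1/3})$ and $D_ir_i=q\theta_iB\pi_i$.
- (iii) $D_i=(1-2\eta+o(1))d_i$ and $r_i=Vw_i'$, where $w_i'$ is a probability vector with $w_i'(k)=(1+o(1))w_i(k)$. The columns $v_k$ of $V$ are positive multiples of those of $B$, and the singular values of $V$ lie in $[1/C_2,C_2]$.
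- (iv) Every $i\in\mathcal V_0$ has $d_i\le CL$. For each community, $\mathcal V_0$ contains at least $\eta m/2$ of the pure nodes in Assumption 2(a).

We cannot estimate the individual $r_i$, so we estimate weighted sums of them. Set
$$\lambda=(1-\eta)L,\qquad \ell=\big\lceil e\sqrt{(2+4\kappa)\lambda M\mu}\,\big\rceil,\qquad G_k(N)=\frac2\pi\int_0^\pi\mathcal L_N(\lambda\sin^2\phi)\cos(2k\phi)\,d\phi .$$
For $i\in\mathcal V_0$, let $Y_{i1},\dots,Y_{iN_i}$ be the marks of its neighbors in $\mathcal V_2$, in random order.

Let $h,h'$ be affine functions on $\mathbb R^K$, and let $0\le s<k\le N_i$. Expand $T_{k-s-1}(1-2x)=\sum_{p=0}^{k-s-1}c_px^p$ and put
$$U_{ik}=\prod_{l=1}^sh'(Y_{il})\cdot\sum_{p=0}^{k-s-1}c_p\prod_{l=s+1}^{s+p}h(Y_{il}).$$
Our statistic is
$$F_s(h,h')=\sum_{i\in\mathcal V_0}\ \sum_{k=s+1}^{\ell\wedge N_i}G_k(N_i)\,U_{ik}\,(1,Y_{ik})\in\mathbb R^{1+K}.$$
Denote its first coordinate by $F_s^0$ and the other $K$ coordinates by $F_s^1$.

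**Algorithm 2 (Vertex hunting).** Below, $u$, $t$ and the $\tilde v_k$ range over $1/n$-nets of the unit sphere, of $[-C_2,C_2]$ including its endpoints, and of the ball of radius $C_2$, respectively.

1. Put $h_{u,t}(x)=(t-u^Tx)/(2C_2)$ and $\hat\psi(u)=\min\{t:F_0^0(h_{u,t},1)\le2n\}$.
2. Choose $\tilde V=[\tilde v_1,\dots,\tilde v_K]$ to minimize $\max_u|\max_ku^T\tilde v_k-\hat\psi(u)|$.
3. Let $s=\lceil\eta\sqrt{\mu L}\rceil$. For each $a\in[K]$, set
$$h'(x)=e_a^T\tilde V^{-1}x,\qquad h=\frac{1-\Delta+\eta-h'}{1-\Delta-\Delta_0+2\eta},\qquad \hat v_a=\frac{F_s^1(h,h')}{F_s^0(h,h')}.$$

For fixed $K$, both algorithms run in polynomial time. Neither uses $m$ or $\sigma$.

**Theorem 3.1.** Suppose Assumptions 1–3 hold, and fix $\delta\in(0,1)$. If $\eta$ is small enough, then with probability $1-O(n^{-2})$,
$$\operatorname{dist}(\hat P,P)\le\exp\{-(2-\delta)\sqrt{\kappa\mu\log n}\}.$$

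**Theorem 3.2.** Under the same conditions, for all large $n$,
$$\mathbb E\big[1\wedge|\hat\theta_1/\theta_1-1|\big]\le\frac{C}{\sigma\sqrt{d_1}}+\exp\{-(2-\delta)\sqrt{\kappa\mu\log n}\}.$$

**Remark 1.** An average over $n$ nodes tolerates summands of size nearly $\sqrt n$. Almost all of this allowance goes to the factor $G_k(N_i)$, which deals with the unknown degree. The marks, through which $P$ and $\sigma$ enter, cost only $(C/\sigma)^\ell=n^{o(1)}$.

### 3.2 Lower Bounds for $P$ and $\Theta$

The lower bounds hold near any fixed nonsingular matrix with off-diagonal entries in $(0,1)$.

**Theorem 3.3.** Fix $\delta>0$ and a nonsingular symmetric $P_0$ with unit diagonal and off-diagonal entries in $(0,1)$. Let $M$ be sufficiently large in terms of $P_0$ and $\Delta$. Suppose that Assumption 3(a) holds, that $\sigma\le\sigma_{\min}(P_0)/2$, and that $m,d\le n/M$. Then for all large $n$,
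$$\mathcal R_P\ge c\min\Big\{1,\ \frac nm\exp\{-(2+\delta)\sqrt{\kappa\mu\log n}\}\Big\}.\tag{1}$$
This remains true if $P$ is restricted to any fixed neighborhood of $P_0$.

**Theorem 3.4.** Under the same conditions, $\mathcal R_\theta$ also satisfies the bound (1) whenever $1\le d_*\le\sqrt{nd}/M$.

Thus low-degree pure nodes limit the accuracy of $\theta_i$ even for a hub. In the construction, the pure nodes are hidden by mixed nodes that respect the gap and whose degrees follow a carefully chosen law.

Since $\delta$ is arbitrary and $\exp\sqrt{\mu L}$ and $1/\sigma$ are both $n^{o(1)}$, the four theorems give the following.

**Corollary 3.1.** Let $M$ be sufficiently large, $\sigma\le1/4$ and $m,d\le n/M$. Under Assumption 3,
$$\mathcal R_P=\exp\{-(2+o(1))\sqrt{\kappa\mu\log n}\}.$$
The same formula holds for $\mathcal R_\theta$ if $n^c\le d_*\le\sqrt{nd}/M$ for some fixed $c>0$. If we assume only Assumption 3(a), with $\sigma$ constant and $m\asymp n$, then $\mathcal R_P\to0$ if and only if $\mu\log n\to\infty$.

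Here the lower bounds are applied with $P_0=(I+\mathbf 1\mathbf 1^T)/2$.

## 4 Discussion

We have found the minimax exponent for $P$, and for the degree parameters of well connected nodes, when pure nodes are numerous, separated and of sublogarithmic degree. Within Assumption 3, the exponent depends on neither the density of the graph nor the signal strength. The results are asymptotic, and we make no claim about performance at practical network sizes.

Three boundary cases remain open. When $\log(n/m)\asymp\sqrt{\mu\log n}$, Theorem 3.3 still applies, but we have no matching upper bound. When $\log(1/\sigma)\asymp\sqrt{\log n/\mu}$, the two costs in Remark 1 become comparable, and the exponent may depend on $P$. Our analysis also does not cover $\mu\gtrsim\log n$.

## Appendix A. Basic Results

We use three classical facts. The first is Neumann's addition theorem (Watson, 1944, §11.2), which gives, for $\rho\ge0$ and complex $x$,
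$$J_0(2\rho\sqrt x)=J_0(\rho)^2+2\sum_{k\ge1}J_k(\rho)^2\,T_k(1-2x).\tag{2}$$
The second is $|J_k(\rho)|\le(\rho/2)^k/k!$. The third (Szegő, 1975, (5.1.16) and (7.21.3)) is that, for $u\ge0$ and $N\sim\text{Poi}(D)$,
$$\mathbb E\,\mathcal L_N(u)=J_0(2\sqrt{uD}),\qquad|\mathcal L_N(u)|\le e^{u/2}.\tag{3}$$

For $0\le s<\ell$, define
$$f_s(D,x)=\sum_{k=s+1}^\ell2J_k(\sqrt{\lambda D})^2\,T_{k-s-1}(1-2x).$$

**Lemma A.1.** For every $D\ge0$, we have $|f_s(D,x)|\le\max_{k\le\ell}|T_k(1-2x)|$. In particular, $|f_s(D,x)|\le1$ for $x\in[0,1]$. For $x\le0$ we have $f_s(D,x)\ge0$, and if also $D\le M\mu$, then
$$f_s(D,x)\ge(2+4\kappa)^{-s-1}I_0\big(2\sqrt{\lambda D(|x|\wedge\kappa)}\big)-1 .$$

**Lemma A.2.** Suppose Assumptions 1–3 hold. Condition on the split and on $X^{13},X^{22},X^{23}$, within the event of Proposition 3.1, and fix $C_3$. With probability $1-O(n^{-2})$, for all $s<\ell$ and all affine $h,h'$ with coefficients bounded by $C_3$,
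$$\Big\|F_s(h,h')-\sum_{i\in\mathcal V_0}h'(r_i)^sf_s(D_i,h(r_i))\,(1,r_i)\Big\|\le n .$$

**Lemma A.3.** Let $\tau,g,\Omega>0$ and $R\ge1$ satisfy $\Omega^2\ge\max\{32R^2(\tau+g),4R\}$. Put $A=\cosh(\Omega\sqrt{\tau+g})$. There is a signed measure
$$\nu_0=\delta_0-\frac{A}{\cosh(\Omega\sqrt g)}\,\delta_\tau+\nu_{\rm tail},$$
where $\nu_{\rm tail}$ is supported on $[\tau+g,\infty)$ and has total variation at most $A\tau\Omega^2$, such that
$$\Big|\int e^{-\zeta t}\,d\nu_0(t)\Big|\le3Ae^{-\Omega^2/(8R)}\qquad\text{for all complex }\zeta\text{ with }|\zeta-R|\le R .$$

### A.1 Proofs of Basic Lemmas

**Proof of Lemma A.1.** Taking $x=0$ in (2) shows that the coefficients $J_0^2,2J_1^2,2J_2^2,\dots$ sum to one. This gives the first bound.

On $[1,\infty)$ each $T_k$ is positive and nondecreasing. This proves nonnegativity, and reduces the last claim to $x\in[-\kappa,0]$. Put $y=1-2x$, $b=2+4\kappa$ and $\rho=\sqrt{\lambda D}$. The Chebyshev recurrence gives $T_k(y)\le bT_{k-1}(y)$.

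The left side of (2) is $I_0(2\rho\sqrt{|x|})$. On the right, the terms with $k\le s$ sum to at most $b^s$. By the choice of $\ell$, those with $k>\ell$ sum to at most
$$2\sum_{k>\ell}\Big(\frac{e\rho\sqrt b}{2k}\Big)^{2k}\le2\sum_{k>\ell}4^{-k}\le1.$$
The remaining terms sum to at most $b^{s+1}f_s(D,x)$. The claim follows because $b^s+1\le b^{s+1}$. ∎

**Proof of Lemma A.2.** The function $\mathcal L_N(\lambda\sin^2\phi)$ is a trigonometric polynomial of degree $N$ in $2\phi$. Hence $G_k(N)=0$ for $N<k$. By (3), and by (2) with $x=\sin^2\phi$, for $k\ge1$ and $N\sim\text{Poi}(D)$,
$$|G_k(N)|\le2e^{\lambda/2},\qquad\mathbb E\,G_k(N)=2J_k(\sqrt{\lambda D})^2.$$

Suppose first that the entries of row $i$ of $X^{12}$ are independent $\text{Poi}(H_{ij})$ variables, with neighbors listed with multiplicity. Then $N_i\sim\text{Poi}(D_i)$. Given $N_i$, the marks $Y_{il}$ are i.i.d. with mean $r_i$. Each product in $U_{ik}(1,Y_{ik})$ uses distinct marks, so the contribution of node $i$ has mean exactly $h'(r_i)^sf_s(D_i,h(r_i))(1,r_i)$.

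The absolute values of the coefficients of $T_k(1-2x)$ sum to $T_k(3)\le6^k$. Each node therefore contributes a vector of norm at most
$$e^{\lambda/2}(C/\sigma)^\ell\le n^{1/2-\eta/4},$$
because $\ell\asymp\sqrt{\mu L}$ and Assumption 3 gives $\ell\log(C/\sigma)=o(L)$.

The Bernoulli and Poisson rows can be coupled to agree except with probability
$$\sum_jH_{ij}^2\le Cd_i^2/q\le CL^2/\sqrt n.$$
The bias per node is thus $o(1)$. The rows of $X^{12}$ are independent, so Hoeffding's inequality bounds the total error by $n/2$ except with probability $C\exp(-cn^{\eta/2})$.

Take a union bound over $s$ and an $n^{-2}$-net of the coefficients of $h,h'$. Both sums in the lemma are $O(n^2)$-Lipschitz in these coefficients, so the bound extends from the net to all $h,h'$. ∎

**Proof of Lemma A.3.** Put $t_*=\tau+g$ and consider the meromorphic function
$$\varphi(t)=\frac{-A\tau}{t(t-\tau)\cos(\Omega\sqrt{t-t_*})}.$$
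Let $\nu_0$ place at each pole a mass equal to the residue there. The masses at $0$ and $\tau$ are as stated. The other poles are $t_*+\xi_k^2$, where $\xi_k=\pi(k+\frac12)/\Omega$ and $k\ge0$. Their residues have modulus at most $2A\tau/(\Omega\xi_k^3)$, and these bounds sum to less than $A\tau\Omega^2$.

Integrate $\varphi(t)e^{-\zeta t}$ along the parabola $t=t_*+\xi^2$ with $\operatorname{Im}\xi=b:=\Omega/(4R)$. Since $b^2\ge2t_*$, it encloses all the poles. On it,
$$|t|\ge|\xi|^2/2,\qquad|t-\tau|\ge|\xi|^2/2,\qquad|\cos\Omega\xi|\ge\sinh\Omega b.$$
For $|\zeta-R|\le R$ and every $\xi$, we also have
$$|e^{-\zeta t}|\le\exp\{R(|\xi|^2-\operatorname{Re}\xi^2)\}=\exp\{2R(\operatorname{Im}\xi)^2\}.$$

Close the contour along $\operatorname{Re}\xi=\pi k/\Omega$, where $|\cos\Omega\xi|\ge1$. This part vanishes as $k\to\infty$. The residue theorem now gives
$$\Big|\int e^{-\zeta t}d\nu_0\Big|\le\frac{e^{2Rb^2}}{2\pi\sinh\Omega b}\int_{\mathbb R}\frac{8A\tau\,dx}{(x^2+b^2)^{3/2}}=\frac{8A\tau}{\pi b^2}\cdot\frac{e^{2Rb^2}}{\sinh\Omega b}.$$
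The result follows from $\tau\le b^2/2$, $2Rb^2=\Omega^2/(8R)$ and $\Omega b=\Omega^2/(4R)\ge1$. ∎

## Appendix B. Proofs of Main Theorems and Propositions

### B.1 Proof of Proposition 3.1

Each concentration statement below holds with probability $1-O(n^{-2})$.

**The split.** Let $W_a$ be the rows of $\Theta\Pi$ in $\mathcal V_a$, and let $p_a$ be the probability of assignment to $\mathcal V_a$. Since $\sum_j\theta_j^2\le Cq$, Hoeffding's inequality gives
$$\sum_{j\in\mathcal V_a}\theta_j\pi_j\pi_j^T=p_a\sum_j\theta_j\pi_j\pi_j^T+o(q).\tag{4}$$
Multiplying by $\mathbf 1$ and then by $P$ shows that $\gamma^{(a)}:=PW_a^T\mathbf 1$ equals $(p_a+o(1))\gamma$ entrywise.

Node $i$ thus has $(\eta+o(1))d_i$ expected neighbors in $\mathcal V_3$. Chernoff's bounds show that $\mathcal V_0$ contains every $i\in\mathcal V_1$ with $d_i\le M\mu=o(L)$, and none with $d_i>CL$. Since $m=n^{1-o(1)}$, another Chernoff bound proves (iv).

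**The singular vectors.** As $d\gg L$, Bernstein's inequality shows that the entry of $\hat D_2$ or $\hat D_3$ at node $j$ has order $a_j:=d+q\theta_j$.

The independent variables $(X_{jl}-H_{jl})/\sqrt{a_ja_l}$, for $j\in\mathcal V_2$ and $l\in\mathcal V_3$, are bounded by $1/d$. Their variances have row and column sums $O(1/d)$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the norm of this matrix by $C\sqrt{L/d}=o(\sigma)$. With $\tilde W_a=\hat D_a^{-1/2}W_a$, it follows that, in operator norm,
$$\hat D_2^{-1/2}X^{23}\hat D_3^{-1/2}=\tilde W_2P\tilde W_3^T+o(\sigma).$$

The singular values of $\tilde W_2$ and $\tilde W_3$ have order one. For the upper bound, use $\theta_j^2/a_j\le\theta_j/q$. For the lower bound, the nodes with $\theta_j\le c\bar\theta$ contribute at most $cn\bar\theta$ to (4). The other nodes satisfy $\theta_j^2/a_j\asymp\theta_j/q$, so Assumption 1(c) applies when $c$ is small.

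Wedin's theorem therefore gives $\hat\Xi=\tilde W_2O+E$, where $\|E\|_F=o(1)$ and the $K\times K$ matrix $O$ has singular values of order one.

**The marks.** The rows of $q\hat D_2^{-1}W_2O$ have norm at most a constant $C_1$. Projection onto the ball of radius $C_1$ cannot increase the distance to these rows. By Cauchy–Schwarz, the matrix $Q=q^{-1}W_2^TU$ satisfies
$$\|Q-\tilde W_2^T\tilde W_2O\|\le C\Big(\sum_j\theta_j^2/a_j\Big)^{1/2}\|E\|_F=o(1).$$
So $Q$ has singular values of order one.

Given the split, $X^{22}$ is independent of $U$. Bernstein's inequality yields $\hat S=Q^TPQ+O(\sqrt L/q)$. Assumption 3 implies $\sigma=n^{-o(1)}$, so
$$\hat S^{-1}=(Q^TPQ)^{-1}+O(n^{-1/3}).$$
This proves (i). Part (ii) holds with $B=\hat S^{-1}Q^TP=Q^{-1}+O(n^{-1/3})$. Part (iii) holds with
$$V=qB\operatorname{diag}(\gamma^{(2)})^{-1},\qquad w_i'(k)=\frac{\pi_i(k)\gamma_k^{(2)}}{\pi_i^T\gamma^{(2)}}.\qquad∎$$

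### B.2 Proof of Theorem 3.1

We work on the events of Proposition 3.1 and Lemma A.2, and use $\log I_0(x)\sim x$ as $x\to\infty$.

**The preliminary vertices.** Let $\psi(u)=\max_ku^Tv_k$. Always $h_{u,t}(r_i)\le1$, so Lemma A.1 gives $f_0(D_i,h_{u,t}(r_i))\ge-1$.

If $t\ge\psi(u)$, then every $h_{u,t}(r_i)$ lies in $[0,1]$, and so $F_0^0(h_{u,t},1)\le2n$. Now fix $\alpha>0$ and suppose $t\le\psi(u)-\alpha$. The pure nodes of a maximizing community have $h_{u,t}(r_i)\le-\alpha/(2C_2)$. By Assumption 3(b), for large $n$,
$$F_0^0(h_{u,t},1)\ge cm\,I_0\big(c_\alpha\sqrt{\mu L}\big)-2n>2n .$$
Hence $\max_u|\hat\psi(u)-\psi(u)|=o(1)$.

It follows that the convex hulls of the columns of $V$ and $\tilde V$ are at Hausdorff distance $o(1)$. The matrix $V$ ranges over a compact set of invertible matrices. Any $K$ points with the same hull as $K$ linearly independent points must coincide with them. By compactness, $\tilde V=V+o(1)$ after relabeling.

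**The refinement.** Fix $a$. In Step 3 of Algorithm 2, the coefficients of $h,h'$ are bounded and $h'(r_i)=w_i(a)+o(1)$. Put $\alpha_i=h'(r_i)^sf_s(D_i,h(r_i))$. There are three kinds of nodes.

- If $i$ is mixed, then $h(r_i)\in[0,1]$ and $|h'(r_i)|\le1$. So $|\alpha_i|\le1$.
- If $i$ is pure in another community, then $h'(r_i)=o(1)$. Since $\ell=O(s)$, we get $|\alpha_i|\le o(1)^sC^\ell\le1$.
- If $i$ is pure in community $a$, then $r_i=v_a$, $h'(r_i)=1+o(1)$ and $h(r_i)\le-\kappa+C_\Delta\eta<0$. So $\alpha_i\ge0$.

Here $C_\Delta$ denotes a constant depending only on $\Delta$. At least $\eta m/2$ nodes of the third kind have $(1-3\eta)\mu\le D_i\le M\mu$. By Lemma A.1, the total weight $\Sigma$ of the third kind satisfies
$$\Sigma\ge\frac{\eta m}2\exp\{(2-C_\Delta\eta)\sqrt{\kappa\mu L}\}.$$

Lemma A.2 gives $F_s(h,h')=\Sigma\,(1,v_a)+O(n)$, and therefore $\|\hat v_a-v_a\|\le Cn/\Sigma$. Since $P_{aa}=1$, Proposition 3.1 shows that
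$$v_a/(v_a^T\hat Sv_a)^{1/2}=Be_a+O(n^{-1/3}).$$
Using Assumption 3(b) to absorb the factor $n/m$, we conclude that
$$\|\hat B-B\|+\operatorname{dist}(\hat P,P)\le\exp\{-(2-C_\Delta\eta-o(1))\sqrt{\kappa\mu L}\}.\tag{5}$$
Take $\eta<\delta/(2C_\Delta)$. ∎

### B.3 Proof of Theorem 3.2

By Proposition 3.1,
$$\sum_{j\in\mathcal V_2}X_{1j}z_j=q\theta_1B\pi_1+\varepsilon,$$
where the conditional second moment of $\|\varepsilon\|$ is at most $Cd_1/\sigma^2$. We have $\mathbf 1^T\pi_1=1$ and $q\theta_1\asymp d_1$, and $\mathbf 1^T\hat B^{-1}$ does not depend on the labeling. On the event where (5) holds, it follows that
$$|\hat\theta_1/\theta_1-1|\le C\|\hat B-B\|+C\|\varepsilon\|/d_1.$$
Take expectations. The exceptional event contributes $O(n^{-2})$. ∎

### B.4 Proof of Theorems 3.3 and 3.4

The class shrinks as $m$ grows, and the minimum in (1) equals 1 at $m=\lceil\sqrt n\rceil$. We may therefore assume $m\ge\sqrt n$. For Theorem 3.3, take $d_*=1$.

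Fix a small $\eta>0$. Let $\Delta'=\Delta+\eta$, and let $\kappa'$ be the corresponding value of $\kappa$. Set
$$\mu'=(1+\eta)\mu,\quad g=\kappa'\mu',\quad\beta=1+\eta,\quad R=1+2\eta,\quad\Omega^2=4(1+3\eta)L,$$
$$\epsilon=c_0\min\Big\{1,\ \frac{n\,e^{-\Omega\sqrt{(1+\eta)g}}}{m(1+\mu L)}\Big\},\qquad\tau=\epsilon\mu' .$$
The constant $c_0$ is small compared with $\eta$. In particular, $\tau\le\eta g$.

We have $\Omega\sqrt{(1+\eta)g}=(2+O(\eta))\sqrt{\kappa\mu L}$ and $1+\mu L\le Ce^{\eta\sqrt{\kappa\mu L}}$. It therefore suffices to bound both risks below by $c\epsilon$.

**Step 1: two priors on the half-line.** Lemma A.3 applies because $\tau+g=o(L)$. Here $A=n^{o(1)}$, and $\Lambda:=A\tau\Omega^2$ satisfies $m\Lambda\le Cc_0n$. Define
$$\nu=e^{-\eta t}\nu_0-\Big(\int e^{-\eta t}d\nu_0\Big)\delta_\tau,\qquad p_k=\int e^{-\beta t}\frac{(\beta t)^k}{k!}\,d\nu(t).$$
The measure $\nu$ has total mass zero. For $|u|\le R/\beta$, apply Lemma A.3 with $\zeta=R-\beta u$ and with $\zeta=\eta$. This gives
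$$\Big|\sum_kp_ku^k\Big|\le n^{o(1)}e^{-\Omega^2/(8R)}\le n^{-1/2-c}.$$
By Cauchy's estimate,
$$|p_k|\le n^{-1/2-c}(\beta/R)^k.\tag{6}$$

Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. Then $\nu^+\{0\}=1$. On $(0,\tau+g]$, the logarithmic derivative of $\cosh(\Omega\sqrt t)$ is at least $\frac14\min(\Omega^2,\Omega/\sqrt t)$, which exceeds $\eta$. Hence $\nu^-\{\tau\}\ge1-o(1)$. We also have $\nu^-\{\tau\}\le\nu^+(\mathbb R)\le1+e^{-\eta\tau}\Lambda$.

Let $\omega$ be the measure $\eta e^{-\eta t}dt$ restricted to $[\tau+g,\infty)$. Put
$$Z=(\nu^++\omega)(\mathbb R)\in[1,2+\Lambda],\qquad\Gamma_0=\frac{\nu^-+\omega}Z,\qquad\Gamma_1=\frac{\nu^++\omega}Z .$$
These are probability measures. Outside $[\tau+g,\infty)$, the first has only an atom at $\tau$ and the second has only an atom at $0$.

Let $\mathcal U$ be a set of $n_1=\lceil2mZ\rceil\le n/2$ nodes, not including node 1. Under hypothesis $b\in\{0,1\}$, draw $(t_i)_{i\in\mathcal U}$ i.i.d. from $\Gamma_b$, and let $t_+=\sum_it_i$.

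With probability $1-o(1)$, at least $m$ of the $t_i$ fall on the atom just described. The exponential tails also give $\max_it_i\le CL$ with probability $1-o(1)$. Since $m\tau^2\le Cn$, $m\Lambda\le Cn$ and $t^2e^{-\eta t}$ is bounded,
$$\mathbb E_b\sum_i(t_i+t_i^2)\le Cn.\tag{7}$$
Moreover, (6) gives
$$|\mathbb E_1t_+-\mathbb E_0t_+|=\frac{n_1}{Z\beta}\Big|\sum_kkp_k\Big|\le C\sqrt n.$$
With $\bar t=\mathbb E_0t_+$, it follows that under both hypotheses
$$\mathbb E_b|t_+-\bar t\,|\le C\sqrt n.\tag{8}$$

Given the $t_i$, let $N_i\sim\text{Poi}(\beta t_i)$ independently. The component $\omega$ ensures that
$$\mathbb P_0(N_i=k)\ge Z^{-1}e^{-R(\tau+g)}(\eta/R)(\beta/R)^k.$$
By (6), the $\chi^2$ divergence between the two laws of $N_i$ satisfies
$$n_1\chi^2\le\frac{n_1}Z\,n^{-1-2c+o(1)}=o(1).$$
So the two laws of the whole vector $(N_i)_{i\in\mathcal U}$ are at total variation distance $o(1)$.

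**Step 2: two families of models.** Following the latent position approach of Jiang and Fan, we set $H_{ij}=\langle x_i,x_j\rangle:=x_i^TP_0x_j$ and move one vertex.

Choose a positive probability vector $\pi^*$ for which $\pi^*(k)(P_0\pi^*)(k)$ does not depend on $k$. One is obtained by maximizing $\prod_kx(k)$ over $\{x\ge0:\langle x,x\rangle=1\}$ and rescaling.

Reserve node 1, the set $\mathcal U$, and $(K-1)m$ further nodes. The remaining nodes, at least $n/3$ in number, form the *bulk*. For each $k$, place a fraction $\pi^*(k)+o(1)$ of the bulk at
$$\sqrt{d/n}\,\big((1-\alpha)\pi^*+\alpha e_k\big),$$
where $\alpha>0$ is small in terms of $P_0$ and $\Delta$. Let $\gamma^0=P_0\sum_{j\in\text{bulk}}x_j$, whose entries have order $q$, and put $\bar e_k=e_k/\gamma_k^0$.

For each $k\ge2$, place $m$ nodes at $\mu'\bar e_k$. Place node 1 at $(2d_*/K)\sum_k\bar e_k$. Finally, place each $i\in\mathcal U$ at $x_i=a+t_iy$, where
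$$a=\mu'\bar e_1-\tau y,\qquad y=\begin{cases}\Delta'\bar e_1+(1-\Delta')\bar e_2,&K=2,\\ (\bar e_2+\bar e_3)/2,&K\ge3.\end{cases}$$

Under hypothesis 0, let $\theta_i\pi_i=x_i$ and $P=P_0$. Under hypothesis 1, replace the basis vector $e_1$ by $e_1'=a/\langle a,a\rangle^{1/2}$. Let $\theta_i\pi_i$ be the coordinates of $x_i$ in the new basis, and let $P_1$ be the Gram matrix of that basis. The new cone contains the positive orthant, so all coordinates are nonnegative. The change of basis is $I+O(\epsilon)$.

We check that the model belongs to $\mathcal Q(d_*)$ with probability $1-o(1)$. Off that event, cap the $H_{ij}$ at 1.

By (7), the positions outside the bulk have total norm $O_P((n\mu+n+d_*)/q)=o_P(q)$. Under hypothesis 0, a node at $\sum_kc_k\bar e_k$ therefore has expected degree $(1+o(1))\sum_kc_k$ and shares $c_k/\sum_lc_l+o(1)$. Consequently:

- Node 1 and the bulk nodes have shares $1/K+O(\alpha)+o(1)$, which are below $1-\Delta'$.
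- A node with $t_i\ge\tau+g$ has shares at most $1-\Delta'+o(1)$. For $K\ge3$, its first share is at most $1/(1+\kappa')=1-\Delta'$ and its others are at most $1/2$, up to $o(1)$. For $K=2$, its second share lies between $(1-\Delta')\kappa'/(1+\kappa')=\Delta'$ and $1-\Delta'$, up to $o(1)$.
- A node with $t_i=\tau$ is pure in community 1, with expected degree $(1+o(1))\mu'$.

Under hypothesis 1, the shares of the mixed nodes change by $O(\epsilon)$. The nodes with $t_i=0$ are pure, with expected degree $(1-\epsilon+o(1))\mu'$. Since $c_0$ is small compared with $\eta$, Assumption 2 holds in both cases, and $d_1\ge d_*$.

The bulk supplies Assumption 1(c). For large $M$, the rest of Assumption 1 holds and all $H_{ij}$ are at most 1.

**Step 3: the parameters differ.** Put $\tilde y=\gamma_1^0y$, a bounded nonnegative vector with $\tilde y(2)\ge c$. Then
$$e_1'=e_1+\epsilon u+O(\epsilon^2),\qquad u=\langle e_1,\tilde y\rangle e_1-\tilde y.$$
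We have $\|P_0u\|\ge c$ and $(P_0u)(1)=0$. So some entry in the first row of $P_1-P_0$ has order $\epsilon$.

A permutation that preserves $P_0$ does not reduce this difference. Any other permutation moves $P_0$ by a fixed positive amount. Hence $\operatorname{dist}(P_1,P_0)\ge c\epsilon$. Also, $P_1$ lies in any prescribed neighborhood of $P_0$ when $c_0$ is small.

The parameter $\theta_1$ is the sum of the coordinates of $x_1$. It changes by $-\epsilon x_1(1)\mathbf 1^Tu+O(\epsilon^2\theta_1)$. Since
$$\mathbf 1^Tu=\sum_k\tilde y(k)\big((P_0)_{1k}-1\big)\le-c,$$
its relative change is also at least $c\epsilon$.

**Step 4: the graph can be simulated from $(N_i)$.** Put $a_i=a$ for $i\in\mathcal U$. For the other nodes, put $a_i=x_i$ and $t_i=0$. Then
$$H_{ij}=\langle a_i,a_j\rangle+t_i\langle y,a_j\rangle+t_j\langle y,a_i\rangle+t_it_j\langle y,y\rangle.\tag{9}$$
All four terms are nonnegative, because $P_0$ is positive and $\epsilon$ is small. The vectors $a_i$ and $y$ are the same under both hypotheses.

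We first make two changes to the graph, each costing $o(1)$ in total variation.

- For each pair $i\ne j$ meeting $\mathcal U$, declare an edge when a $\text{Poi}(H_{ij})$ variable is positive. The squared Hellinger distance incurred is at most $C\sum H_{ij}^3$ over these pairs. When $\max_it_i\le CL$, we have $H_{ij}\le CL/n$ for pairs not involving node 1, and $H_{i1}\le CL/q$. The sum is therefore $o(1)$.
- Give each loop in $\mathcal U$ the probability $\langle a,a\rangle$. By (7), this costs at most $Cq^{-2}\,\mathbb E\sum_i(\mu t_i+t_i^2)\le C(1+\mu)/d=o(1)$.

The loops, the edges outside $\mathcal U$, and the Poisson edges coming from the first term of (9) can now be generated without knowing the $t_i$.

For the other terms, attach $N_i$ stubs to each $i\in\mathcal U$. Independently join each stub to node $j$ with probability $\langle y,a_j\rangle/\beta$, and otherwise set it aside. This is possible because $\sum_j\langle y,a_j\rangle=1+o(1)$. By Poisson thinning, the joined stubs produce exactly the second and third terms of (9). Any loops created from stubs are discarded.

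Given the $t_i$, the number $N'$ of stubs set aside is an independent Poisson variable with mean at least $\eta t_+/2$. In random order, their owners are i.i.d. with law $(t_i/t_+)$. Draw $E\sim\text{Poi}(\langle y,y\rangle t_+^2/2)$ and pair up the first $2E$ of these stubs. With an unlimited supply, this would produce exactly the fourth term of (9).

The supply suffices with probability $1-o(1)$. Indeed, the ratio of the means of $E$ and $N'$ is $O(t_+/q^2)=o_P(1)$. Given $E+N'$, the variable $E$ is binomial with success probability $o_P(1)$. Markov's inequality then gives $\mathbb P(2E>N')=o(1)$.

Only the mean of $E$ still uses the unknown $t_i$. Replace $t_+$ there by $\bar t$. Since $\operatorname{TV}(\text{Poi}(x),\text{Poi}(x'))\le|\sqrt x-\sqrt{x'}|$, the bound (8) shows that this costs at most $C\sqrt n/q=o(1)$.

Thus one random map, applied to $(N_i)$, reproduces the law of $X$ within $o(1)$ under both hypotheses. By Step 1, the two laws of $X$ are at total variation distance $o(1)$.

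An estimator with risk below a small multiple of $\epsilon$ would, by Steps 2 and 3 and Markov's inequality, identify the hypothesis with probability at least $3/4$ under each. This is impossible, so both risks are at least $c\epsilon$. ∎

## References

- Airoldi, E., Blei, D., Fienberg, S. and Xing, E. (2008). Mixed membership stochastic blockmodels. *JMLR* 9.
- Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
- Anandkumar, A., Ge, R., Hsu, D. and Kakade, S. (2014). A tensor approach to learning mixed membership community models. *JMLR* 15.
- Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.
- Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
- Jana, S., Polyanskiy, Y. and Wu, Y. (2020). Extrapolating the profile of a finite population. *COLT*.
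- Jiang, S. and Fan, J. (2024). Optimal estimation of parameters in degree corrected mixed membership models. arXiv:2410.07621.
- Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *J. Econometrics* 239.
- Karrer, B. and Newman, M. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.
- Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
- Noskov, F. and Panov, M. (2023). Optimal noise reduction in dense mixed-membership stochastic block models under diverging spiked eigenvalues condition. arXiv:2307.14530.
- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
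- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
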